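# How much can be gained by omitting the intrinsic mean? Sharp bounds for principal component geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huckemann and Ziezold showed that a first principal component geodesic need not contain the intrinsic mean. We ask what fraction of the residual variance it can save over the best geodesic through the mean, for data within distance $r$ of that mean. On hyperbolic spaces the supremum is $((\sinh 2r-2r)/(\sinh 2r+2r))^2$ for all $r>0$. On unit spheres it is $((2r-\sin 2r)/(2r+\sin 2r))^2$ for $r\le\pi/4$, where it is approached by thin isosceles triangles. For $\pi/3\le r<\pi/2$ it is $1-2(\pi/2-r)^2/\mathrm{Li}_2(\sin^2r)$, and is attained by circles. The spherical radii in between remain open. On an arbitrary Riemannian manifold, with geodesics restricted to a fixed small ball about the mean, the supremum is $K^2r^4/9+O(r^5)$ as $r\to0$, where $K$ is the largest absolute sectional curvature at the mean. The results hold in every dimension $m\ge2$ and require no eigenvalue gap. We apply them to planar shape spaces.

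*Keywords:* Principal component analysis; geodesic; intrinsic mean; Kantorovich inequality; shape analysis

2020 Mathematics Subject Classification: Primary 60D05; Secondary 62H11, 62H25, 53C22

## 1. Introduction

In Euclidean space a line of least squared distances contains the mean of the data. Principal geodesic analysis [2] imposes the corresponding property on manifolds by definition. Huckemann and Ziezold [6] minimized over all geodesics instead, and proved with isosceles triangles on the two-sphere that the minimizer can miss the intrinsic mean. Whether the mean should be imposed has been debated since; see [5] with its discussion, and [12, Section 2.4].

The available comparisons are mostly numerical or asymptotic. Geodesic principal component analysis (PCA) is compared numerically with tangent space PCA for shapes in [4], [5], and [6], and for Gaussian measures in [14]. With the mean imposed, exact and linearized components are compared in [11], and Taylor expansions in the scale of the data are given in [9]. On space forms, a modified loss turns the fit into an eigenvalue problem [13]. We know of no earlier sharp bound, valid for all data sets of a given spread, on what is gained by dropping the constraint.

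Such bounds are the subject of this paper. The next section defines the *gain*, which is the fraction of residual variance saved, and computes it for weighted versions of the triangles of [6]. In the third and fourth sections we show that no distribution does better than these triangles on a hyperbolic space, or on a sphere when the data lie within $\pi/4$ of their mean. The constant has the form familiar from the Kantorovich inequality [7] and from the efficiency of least squares [15]. For data infinitesimally close to a geodesic this is the classical linear phenomenon. Our task is to show that the constant survives in the nonlinear problem.

It does not always survive. On spherical caps of radius $\pi/3\le r<\pi/2$ we determine the largest gain as well, and find a different extremal configuration, whose first principal component geodesic has distance $\pi/2$ from the mean. For radii between $\pi/4$ and $\pi/3$ we obtain a sharp bound only under an additional hypothesis on the position of the geodesic.

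In the fifth section we turn to concentrated data on arbitrary manifolds. We find the sharp leading constants both for the gain and for the distance from the mean to the first principal component geodesic, relative to the residual. The last section treats planar shapes.

## 2. The gain of geodesic PCA

### 2.1. Definitions

Let $M$ be a smooth, connected, complete Riemannian manifold of dimension $m\ge2$, and fix $p\in M$. Denote by $\mathcal X(r)$ the class of $M$-valued random variables $X$ with

$$d(X,p)\le r\ \text{ almost surely},\qquad \mathrm E(\log_pX)=0. \tag{2.1}$$

We allow every $r>0$ on the hyperbolic space $\mathbb H^m$ of curvature $-1$, every $r<\pi/2$ on the unit sphere $\mathbb S^m$, and sufficiently small $r$ otherwise. In these ranges the second condition holds if and only if $p$ is the unique intrinsic mean; see [1, Theorem 2.1].

On $\mathbb S^m$ and $\mathbb H^m$ all maximal geodesics are admitted. On a general manifold a maximal geodesic may return to the data many times. There we fix a small convex ball $U$ about $p$ and admit the maximal geodesics of $U$. Put

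$$F(\gamma):=\mathrm E\,d(X,\gamma)^2,\qquad F_0:=\min_{\gamma\ni p}F(\gamma),\qquad F_1:=\min_\gamma F(\gamma).$$

The minima exist by compactness, since $F_0\le r^2$ and any $\gamma$ with $F(\gamma)\le r^2$ passes within $2r$ of $p$. A geodesic attaining $F_1$ is a *first principal component geodesic*. The *gain* and the *largest gain* are

$$g(X):=1-\frac{F_1}{F_0},\qquad \Gamma_M(r):=\sup_{X\in\mathcal X(r)}g(X),$$

with $g(X):=0$ if $F_0=0$.

### 2.2. Thin isosceles triangles

Take orthonormal $e,\eta\in T_pM$, and let $0<\theta<r$ and $0<\omega<1$. Let $(\Theta,H)$ equal $(0,1-\omega)$ with probability $\omega$, and each of $(\pm\theta,-\omega)$ with probability $(1-\omega)/2$. Both coordinates are centred, so

$$X_\delta:=\exp_p(\Theta e+\delta H\eta)\in\mathcal X(r)$$

for small $\delta>0$. Write $\gamma_0(t):=\exp_p(te)$ and $L(t):=(\mathrm d\exp_p)_{te}$.

**Lemma 2.1.** *For $X=X_\delta$ and $\delta\to0$,*

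$$\delta^{-2}F_1\to\min_Y\mathrm E\,|HL(\Theta)\eta-Y(\Theta)|^2,$$

*where $Y$ ranges over the normal Jacobi fields along $\gamma_0$. The same holds for $F_0$ with the restriction $Y(0)=0$. Every first principal component geodesic passes within $O(\delta)$ of $p$.*

*Proof.* Since $F(\gamma_0)=O(\delta^2)$, a minimizer for either problem passes within $O(\delta)$ of $\gamma_0(0)$ and of $\gamma_0(\theta)$. Use Fermi coordinates along $\gamma_0$. The normal coordinate of such a geodesic is $\delta Y(t)+O(\delta^2)$ in the $C^1$ sense, with $Y$ in a bounded set of normal Jacobi fields. We may take $Y(0)=0$ if the geodesic contains $p$. Conversely, every admissible $Y$ arises in this way.

By the Gauss lemma, $X_\delta$ has coordinates $(\Theta,\delta HL(\Theta)\eta)+O(\delta^2)$. Its distance to the geodesic is therefore $\delta|HL(\Theta)\eta-Y(\Theta)|+O(\delta^2)$, uniformly for bounded $Y$. ∎

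## 3. Distance to geodesics on spheres and hyperbolic spaces

Let $\mathrm{sn},\mathrm{cs}$ stand for $\sin,\cos$ on $\mathbb S^m$, and for $\sinh,\cosh$ on $\mathbb H^m$. Set

$$\sigma(t):=\frac{\mathrm{sn}\,t}{t},\qquad C:=\mathrm{cs}\,r,\qquad s:=\sigma(r)C,\qquad k=k(r):=\frac{|1-s|}{1+s}=\frac{|2r-\mathrm{sn}\,2r|}{2r+\mathrm{sn}\,2r}.$$

Fix a geodesic $\gamma$ with $\varepsilon:=d(p,\gamma)>0$, and a point $q\in\gamma$ nearest to $p$. Realize $M$ as the sphere or the hyperboloid in $\mathbb R^{m+1}$, with points $x=(x_0,x_1,x_2,z)$, $z\in\mathbb R^{m-2}$. Let $\gamma_\tau$ be the geodesic through $e_0\,\mathrm{cs}\,\tau+e_1\,\mathrm{sn}\,\tau$ with direction $e_2$. Choose the basis so that $p=e_0$, $q=e_0\,\mathrm{cs}\,\varepsilon+e_1\,\mathrm{sn}\,\varepsilon$, and $\gamma=\gamma_\varepsilon$.

For a point $x$ with $\rho:=d(x,p)\le r$ we write $\log_px=(y,y_2,\zeta)$, so that

$$x_0=\mathrm{cs}\,\rho,\qquad (x_1,x_2,z)=\sigma(\rho)\,(y,y_2,\zeta).$$

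By [6, Proposition 3.1] and its hyperbolic analogue, $d_\tau:=d(x,\gamma_\tau)$ satisfies

$$\mathrm{sn}^2d_\tau=n(\tau)^2+|z|^2,\qquad n(\tau):=x_1\,\mathrm{cs}\,\tau-x_0\,\mathrm{sn}\,\tau. \tag{3.1}$$

We aim at the pointwise inequality

$$d(x,\gamma)^2+\lambda y\ \ge\ (1-k^2)\,d(x,\gamma_0)^2,\qquad \lambda:=\frac{4s\varepsilon}{1+s}. \tag{3.2}$$

By (2.1), the term $\lambda y$ disappears on taking expectations.

**Proposition 3.1.** *Let $d(x,p)\le r$. Then (3.2) holds on $\mathbb H^m$. On $\mathbb S^m$ it holds if $x_1\ge0$ or $d(x,q)\le r$.*

*Proof.* Put $a:=d_0\le\rho$. If $a=0$ then $y=0$ and there is nothing to prove. Otherwise let $\chi:=|x_1|/\mathrm{sn}\,a$. From $|y|=\chi a\,\sigma(a)/\sigma(\rho)$ we get

$$\chi a\le|y|\le\frac{\chi a}{\sigma(r)}\ \text{ on }\mathbb S^m,\qquad \frac{\chi a}{\sigma(r)}\le|y|\le\chi a\ \text{ on }\mathbb H^m. \tag{3.3}$$

Let $\ell:=-n'$. The function $\tau\mapsto d_\tau$ is Lipschitz, and (3.1) gives, for almost all $\tau\in[0,\varepsilon]$,

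$$\frac{\mathrm d}{\mathrm d\tau}d_\tau=-\frac{n}{\sqrt{n^2+|z|^2}}\cdot\frac{\ell}{\mathrm{cs}\,d_\tau}. \tag{3.4}$$

We first bound the second fraction.

- On $\mathbb H^m$ we have $\ell>0$ and $\ell^2=\cosh^2d_\tau+x_2^2$. As $|x_2|\le\sinh r$, the fraction lies in $[1,C]$.
- On $\mathbb S^m$ we have $\ell=x_0\cos\tau+x_1\sin\tau$ and $\cos^2d_\tau=\ell^2+x_2^2$. If $x_1\ge0$, the fraction lies in $[0,1]$.
- On $\mathbb S^m$ with $x_1<0$, the function $\ell$ decreases to $\ell(\varepsilon)=\cos d(x,q)\ge C$. Hence the fraction lies in $[C,1]$.

In all cases $n$ decreases. The first fraction in (3.4) is thus at most $\chi$ if $x_1\ge0$, and at most $-\chi$ if $x_1<0$.

Define $D:=\varepsilon\chi C$ if $x_1<0$ on $\mathbb S^m$ or $x_1\ge0$ on $\mathbb H^m$, and $D:=\varepsilon\chi$ otherwise. Note that $\lambda=2(1-k)\varepsilon=2(1+k)s\varepsilon$ on $\mathbb S^m$, while $\lambda=2(1+k)\varepsilon=2(1-k)s\varepsilon$ on $\mathbb H^m$. Integrating (3.4) and using (3.3), we obtain in both geometries

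$$\begin{aligned}
d_\varepsilon&\ge a-D, & \lambda y&\ge2(1-k)aD &&\text{if }x_1\ge0,\\
d_\varepsilon&\ge a+D, & \lambda y&\ge-2(1+k)aD &&\text{if }x_1<0.
\end{aligned}$$

If $x_1\ge0$ and $D>a$, then already $\lambda y\ge(1-k^2)a^2$. In the remaining cases

$$d_\varepsilon^2+\lambda y-(1-k^2)a^2\ge(ka-D)^2\ge0.\qquad∎$$

To dispense with the condition on $d(x,q)$ we use the function

$$f(t):=\arcsin^2\sqrt t=\sum_{j\ge1}\frac{4^j}{2j^2\binom{2j}{j}}\,t^j=t+\frac{t^2}{3}+\frac{8t^3}{45}+\cdots,\qquad 0\le t\le1. \tag{3.5}$$

Its coefficients are positive, so it is convex. From now on $S:=\sin\varepsilon$ and $T:=\cos\varepsilon$.

**Proposition 3.2.** *On $\mathbb S^m$, if $r\le\pi/4$ and $\varepsilon\le\pi/6$, then (3.2) holds whenever $d(x,p)\le r$.*

*Proof.* By Proposition 3.1 we may assume that $u:=-x_1>0$. Then

$$|n(\varepsilon)|\ge Tu+SC=u+\Delta,\qquad \Delta:=SC-(1-T)u.$$

Since $u\le\sin r\le C$, and $S+T-1$ is concave in $\varepsilon$,

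$$\Delta\ge C(S+T-1)\ge\frac{3(\sqrt3-1)}{\pi}\,\varepsilon C.$$

With $C^2\ge\frac12$ this gives $\varepsilon C\le1.431\Delta$ and $\varepsilon^2\le4.1\Delta^2$. Moreover, $k\le(\pi-2)/(\pi+2)<0.223$.

Let $G$ be the left-hand side of (3.2) minus the right-hand side. By the binomial theorem, for each $j\ge1$,

$$(n(\varepsilon)^2+|z|^2)^j-(1-k^2)(u^2+|z|^2)^j\ge(u+\Delta)^{2j}-(1-k^2)u^{2j}\ge0.$$

Keep three terms of (3.5), and use $\lambda|y|\le2(1+k)\varepsilon Cu$. This yields

$$G\ge(\Delta-ku)^2+\tfrac13\big((u+\Delta)^4-u^4\big)+\tfrac8{45}\big((u+\Delta)^6-u^6\big)-2(1+k)u(\varepsilon C-\Delta).$$

Put $v:=\Delta/u>0$. We estimate the four terms.

We have $(1+v)^6-1\ge((1+v)^3-1)^2\ge9v^2(1+v)^2$. By the arithmetic–geometric mean inequality, the first and third terms sum to at least

$$2\sqrt{8/5}\;u^4v(1+v)|v-k|\ge\tfrac52\,u^4v(1+v)(v-\tfrac14).$$

The second term is at least $u^4v(\frac43+2v+\frac43v^2)$. For the last term,

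$$\varepsilon C-\Delta=C(\varepsilon-S)+(1-T)u\le\tfrac12\varepsilon^2(u+\tfrac13\varepsilon C),$$

and hence $2(1+k)u(\varepsilon C-\Delta)\le u^4v(5.1v+2.5v^2)$. Altogether,

$$G\ge u^4v\left(\tfrac43v^2-\tfrac{49}{40}v+\tfrac{17}{24}\right)>0,$$

because the quadratic has negative discriminant. ∎

## 4. The largest gain in constant curvature: triangles and circles

We prove the following two theorems.

**Theorem 4.1.** *Let $X\in\mathcal X(r)$, let $\gamma$ be a geodesic, and let $q\in\gamma$ be nearest to $p$. Assume one of the following:*

(i) *$M=\mathbb H^m$ and $r>0$;*

(ii) *$M=\mathbb S^m$ and $r\le\pi/4$;*

(iii) *$M=\mathbb S^m$, $r<\pi/2$, and $d(X,q)\le r$ almost surely.*

*Then $F(\gamma)\ge(1-k(r)^2)F_0$. In each case the factor is best possible for every such $r$ and every $m\ge2$, even among distributions on three points. In particular,*

$$\Gamma_{\mathbb H^m}(r)=\left(\frac{\sinh2r-2r}{\sinh2r+2r}\right)^2\quad(r>0),\qquad \Gamma_{\mathbb S^m}(r)=\left(\frac{2r-\sin2r}{2r+\sin2r}\right)^2\quad\left(r\le\frac\pi4\right).$$

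**Theorem 4.2.** *For $m\ge2$ and $\pi/3\le r<\pi/2$,*

$$\Gamma_{\mathbb S^m}(r)=1-\frac{2(\pi/2-r)^2}{\mathrm{Li}_2(\sin^2r)},\qquad\text{where }\ \mathrm{Li}_2(t)=\sum_{j\ge1}\frac{t^j}{j^2}.$$

*The supremum is attained by the uniform distribution on a circle of radius $r$ about $p$ in a great two-sphere. The equator of that two-sphere with pole $p$ is then a first principal component geodesic.*

Great circles far from $p$ require two more lemmas. In both, $X\in\mathcal X(r)$ lies on $\mathbb S^m$, and the coordinates of Section 3 are evaluated at $X$. We abbreviate

$$n:=n(\varepsilon),\qquad Z:=\mathrm E|\zeta|^2,\qquad A(t):=\tfrac12\mathrm{Li}_2(\sin^2t).$$

**Lemma 4.1.** *We have*

$$F_0-Z\le\min\left\{\mathrm Ey^2,\ \ \mathrm Ey_2^2,\ \ A(r)\,\frac{\mathrm E\sin^2\rho}{\sin^2r}\right\}.$$

*Proof.* For $0\le t\le1$ we have $\arcsin(t\sin\rho)\le t\rho$. So the distance to a great circle through $p$ is at most the corresponding distance in $T_pM$. The directions $e_2$ and $e_1$ give the first two bounds.

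For the third, let $t:=|\zeta|^2/\rho^2$; the point $p$ itself contributes nothing. The squared distance to the great circle through $p$ with direction $e_1\cos\varphi+e_2\sin\varphi$ is

$$f\big(t\sin^2\rho+(1-t)\sin^2\rho\,\sin^2(\varphi-\varphi_x)\big)\le|\zeta|^2+f\big(\sin^2\rho\,\sin^2(\varphi-\varphi_x)\big)$$

by convexity, where $\varphi_x$ is the polar angle of $(x_1,x_2)$. The average of $\sin^{2j}$ over a period is $4^{-j}\binom{2j}{j}$. By (3.5), the last term therefore averages over $\varphi$ to $A(\rho)$, and $A(\rho)\le A(r)\sin^2\rho/\sin^2r$. ∎

**Lemma 4.2.** *Let $\kappa:=8/\pi^2$ if $r=\pi/4$, and $\kappa:=\frac52C^2$ if $\pi/3\le r<\pi/2$. Then $\kappa\le\sigma(r)^2$ and*

$$\mathrm En^2\ge S^2\cot^2r\;\mathrm E\sin^2\rho+\kappa T^2\,\mathrm Ey^2.$$

*Proof.* Write $\sigma=\sigma(\rho)$ and $\sigma_r=\sigma(r)$, so that $n=T\sigma y-Sx_0$. Then

$$n^2+2STsy-S^2\cot^2r\sin^2\rho-\kappa T^2y^2=\frac{x_0^2-C^2}{1-C^2}S^2-2(\sigma x_0-\sigma_rC)\,S\,Ty+(\sigma^2-\kappa)(Ty)^2.$$

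Since $\mathrm Ey=0$, it suffices that this quadratic form in $(S,Ty)$ be nonnegative. Both assertions thus follow once we show that

$$W:=\sigma^2-(1-C^2)\frac{(\sigma x_0-\sigma_rC)^2}{x_0^2-C^2}\ge\kappa\qquad\text{for }C<x_0\le1.$$

The case $x_0=C$ is obtained by continuity.

Regard $\sigma$ as a function of $x_0=\cos\rho\in[0,1]$. Its derivative is $(1-\rho\cot\rho)/\rho^2$, which increases with $\rho$ from $1/3$ to $4/\pi^2$. Consequently,

$$\mu:=\frac{\sigma-\sigma_r}{x_0-C}\in\Big[\frac13,\frac4{\pi^2}\Big],\qquad \alpha:=\sigma_r-\frac C3\in\Big[\frac2\pi,\frac23\Big],\qquad 0<\sigma_r-C\mu\le\alpha.$$

The identity $(\sigma x_0-\sigma_rC)^2=(x_0^2-C^2)(\sigma^2-\sigma_r^2)+(\sigma_rx_0-\sigma C)^2$ now gives

$$\begin{aligned}
W&=\sigma_r^2+C^2(\sigma^2-\sigma_r^2)-(\sigma_r-C\mu)^2(1-C^2)\frac{x_0-C}{x_0+C}\\
&\ge\sigma_r^2+\tfrac23\sigma_rC^2(x_0-C)-\alpha^2(1-C^2)\frac{x_0-C}{x_0+C}.
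\end{aligned}$$

*Case $r=\pi/4$.* Here $\frac23\sigma_rC^2>0.3$ and $\alpha^2(1-C^2)/(x_0+C)<0.16$. Thus $W\ge\sigma_r^2=8/\pi^2$.

*Case $C\le0.4$.* Discard the middle term. The last term is largest in absolute value at $x_0=1$, so

$$W\ge(\alpha+C/3)^2-\alpha^2(1-C)^2\ge C\left(\tfrac23\alpha+1.6\,\alpha^2\right)\ge C\ge\tfrac52C^2.$$

*Case $0.4\le C\le0.5$.* Here $\sigma_r>3/4$. Also $\sigma_r^2\ge C+0.183$, because $\sigma(\pi/3)^2>0.683$ and $\mathrm d(\sigma^2)/\mathrm dx_0<1$. Hence

$$W\ge C+0.183+\tfrac12C^2(x_0-C)-\tfrac49(1-C^2)\frac{x_0-C}{x_0+C}.$$

The $x_0$-derivative of the right-hand side is at most $C(\frac14-\frac8{27})<0$. Putting $x_0=1$ gives

$$W-\tfrac52C^2\ge C+0.183+\tfrac12C^2(1-C)-\tfrac49(1-C)^2-\tfrac52C^2.$$

This polynomial is concave on $[0.4,0.5]$. It exceeds $0.07$ at the left endpoint and $0.009$ at the right one, so it is positive. ∎

*Proof of Theorem 4.1.* The inequality is trivial if $\varepsilon=0$. In cases (i) and (iii), and in case (ii) with $\varepsilon\le\pi/6$, take expectations in (3.2) and use $F(\gamma_0)\ge F_0$.

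Consider case (ii) with $\varepsilon\ge\pi/6$. Since $X\in\mathcal X(\pi/4)$, Lemma 4.2 applies with radius $\pi/4$. As $\sigma(\rho)^2\ge8/\pi^2$, it gives

$$F(\gamma)\ge\mathrm E(n^2+|z|^2)\ge\frac8{\pi^2}\Big(S^2(\mathrm E\rho^2+Z)+T^2(\mathrm Ey^2+Z)\Big).$$

By Lemma 4.1, $\mathrm Ey^2+Z\ge F_0$ and $\mathrm E\rho^2+Z=\mathrm Ey^2+\mathrm Ey_2^2+2Z\ge2F_0$. Since $S^2\ge\frac14$,

$$F(\gamma)\ge\frac{8(1+S^2)}{\pi^2}F_0\ge\frac{10}{\pi^2}F_0\ge F_0.$$

For sharpness we use Lemma 2.1. In a parallel frame, $L(t)\eta=\sigma(t)\eta$, and the normal Jacobi fields are $Y(t)=v\,\mathrm{cs}\,t+\xi\,\mathrm{sn}\,t$ with $v,\xi\perp e$. By the symmetry $\Theta\mapsto-\Theta$, both minima have $\xi=0$. Minimizing over $v$, we find

$$\lim_{\delta\to0}g(X_\delta)=\frac{\big(\mathrm E[H\sigma(\Theta)\,\mathrm{cs}\,\Theta]\big)^2}{\mathrm E[H^2\sigma(\Theta)^2]\;\mathrm E[\mathrm{cs}^2\Theta]}=\frac{\omega(1-\omega)\,(1-\sigma(\theta)\,\mathrm{cs}\,\theta)^2}{(1-\omega+\omega\sigma(\theta)^2)(\omega+(1-\omega)\,\mathrm{cs}^2\theta)}. \tag{4.1}$$

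For $\omega/(1-\omega)=\mathrm{cs}\,\theta/\sigma(\theta)$ this equals $k(\theta)^2$. Now let $\theta\uparrow r$. These examples also satisfy the hypothesis in (iii) for small $\delta$, because $\theta<r$ and $d(p,q)=O(\delta)$. ∎

*Proof of Theorem 4.2.* Put $\beta:=\pi/2-r$, so that $C=\sin\beta$, and let $A:=A(r)$ and $\kappa:=\frac52C^2$. Six terms of the series show that $\mathrm{Li}_2(3/4)>0.97$. Hence

$$\frac{\kappa A}{C^2}\ge\frac54\,\mathrm{Li}_2\Big(\frac34\Big)>1.21>\frac{2\pi}{3\sqrt3}\ge\frac{2\beta}{\sin2\beta}=\frac{\beta\tan\beta}{C^2}. \tag{4.2}$$

Let $\gamma$ be any great circle with $\varepsilon>0$. The function $\psi(t):=f(t^2)-t^2$ is nonnegative, even, and convex. Since $n/\sigma(\rho)=Ty-S\rho\cot\rho$, Jensen's inequality gives

$$\mathrm E\psi(n)\ge\mathrm E\psi\Big(\frac{\sigma(r)}{\sigma(\rho)}\,n\Big)\ge\psi\big(S\sigma(r)\,\mathrm E[\rho\cot\rho]\big)\ge\psi(SC).$$

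By (3.5), $d(x,\gamma)^2\ge\psi(n)+n^2+|z|^2$. Lemma 4.2 therefore yields

$$F(\gamma)\ge\psi(SC)+S^2C^2\,\frac{\mathrm E\sin^2\rho}{\sin^2r}+\kappa T^2\,\mathrm Ey^2+\kappa Z.$$

Let $P:=\max(F_0-Z,0)$. Lemma 4.1 shows that $P\le A$, and turns the last bound into

$$F(\gamma)\ge\frac PA\big(f(S^2C^2)+\kappa AT^2\big)+\kappa Z.$$

The tangent to $f$ at $C^2$ gives $f(S^2C^2)\ge\beta^2-T^2\beta\tan\beta$. By (4.2), $\kappa A\ge\beta\tan\beta\ge\beta^2$. Thus

$$F(\gamma)\ge\frac{\beta^2}{A}(P+Z)\ge\frac{\beta^2}{A}F_0.$$

This also holds for $\varepsilon=0$, because $\beta^2/A\le\kappa<1$.

Now let $X=(\cos r,\sin r\cos\varphi,\sin r\sin\varphi,0)$ with $\varphi$ uniform. For a great circle through $p$, replacing its direction by the normalized projection onto the $(e_1,e_2)$-plane cannot increase the distance to $X$. If that projection vanishes, any direction in the plane will do. Every direction in the plane gives $F=A$, by the averaging in Lemma 4.1. Hence $F_0=A$, whereas the equator has $F=\beta^2$. ∎

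**Remark 4.1.** The two examples show that, for all $r<\pi/2$,

$$\Gamma_{\mathbb S^m}(r)\ge\max\left\{k(r)^2,\ 1-\frac{(\pi/2-r)^2}{A(r)}\right\}.$$

At $r=\pi/3$ the two entries are approximately $0.17$ and $0.44$, so the condition on $q$ in Theorem 4.1(iii) cannot be dropped. The entries cross near $r=0.96$. We have not proved equality for $\pi/4<r<\pi/3$.

## 5. The largest gain for concentrated data on Riemannian manifolds

Let $R(a,b,c,d):=\langle R(a,b)c,d\rangle$ be the curvature tensor at $p$. The sign is such that $R(a,b,b,a)$ is the sectional curvature for orthonormal $a,b$. Let $K$ be the largest absolute sectional curvature at $p$. Geodesics are restricted to $U$ as in Section 2.1, and implied constants depend only on $M$, $p$, and $U$.

**Theorem 5.1.** *As $r\to0$,*

$$\Gamma_M(r)=\frac{K^2r^4}{9}+O(r^5)\qquad\text{and}\qquad\sup\frac{d(p,\gamma)^2}{F_1}=\frac{K^2r^4}{9}+O(r^5).$$

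*The second supremum is over all $X\in\mathcal X(r)$ with $F_1>0$ and all their first principal component geodesics $\gamma$. In particular, the curvature vanishes at $p$ if and only if $\Gamma_M(r)=o(r^4)$.*

Since $F_1$ can be arbitrarily small compared with $r^2$, we need error terms proportional to the residuals. For a unit vector $e\in T_pM$ and $v\perp e$, let $\gamma_{e,v}$ be the geodesic through $\exp_pv$ whose direction there is the radial parallel transport of $e$. For $\theta\in\mathbb R$ and $h\perp e$, put

$$\Phi(\theta,h,v):=d(\exp_p(\theta e+h),\gamma_{e,v})^2.$$

**Lemma 5.1.** *Uniformly in $e$, for $|\theta|,|h|,|v|\le2r$ and $w\perp e$,*

$$\Phi(\theta,h,0)=|h|^2(1+O(r^2)),\qquad \partial_v^2\Phi=2I+O(r^2),$$

$$\partial_v\Phi(\theta,h,0)\,w=-2\langle h,w\rangle+\tfrac23R(h,e,2\theta^2e+\theta h,w)+O(r^3|h||w|).$$

*Proof.* We use Gavrilov's expansion of the double exponential [3] and the resulting expansion of the squared distance; see [10, Theorems 2 and 3]. With $O_j$ denoting a smooth remainder of order $j$ at the origin, they read

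$$\log_p\gamma_{e,v}(t)=v+te+\tfrac t6R(e,v)v+\tfrac{t^2}3R(e,v)e+O_4,$$

$$d(\exp_pa,\exp_pb)^2=|a-b|^2-\tfrac13R(a,b,b,a)+O_5.$$

By the implicit function theorem, the parameter $t$ of the nearest point is smooth and equals $\theta+O_3$. Hence $\Phi$ is smooth, also in $e$, and

$$\Phi=|h-v|^2-\big\langle h-v,\tfrac\theta3R(e,v)v+\tfrac{2\theta^2}3R(e,v)e\big\rangle-\tfrac13R(\theta e+h,\theta e+v,\theta e+v,\theta e+h)+O_5.$$

This gives the assertion on $\partial_v^2\Phi$. The parts of the two quartic terms that are linear in $v$ are

$$\tfrac23\theta^2R(h,e,e,v)\qquad\text{and}\qquad\tfrac23\theta^2R(h,e,e,v)+\tfrac23\theta R(h,e,h,v).$$

The function $\Phi$ is nonnegative and vanishes on the line $h=v=0$, so its first derivatives vanish there too. The same is then true of each homogeneous Taylor term, and of the remainder. The second derivatives of the quartic part are $O(r^2)$, and those of the remainder are $O(r^3)$. Integrating from $(\theta,0,0)$ to $(\theta,h,0)$ gives the other two assertions. ∎

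**Lemma 5.2.** *If $h\perp e$ and $\theta^2+|h|^2\le r^2$, then*

$$|R(h,e,(2\theta^2-r^2)e+\theta h,w)|\le Kr^2|h||w|.$$

*Proof.* All four arguments lie in a subspace $V$ of dimension at most three. Every element of $\Lambda^2V$ is decomposable, so the symmetric bilinear form induced by $R$ on $\Lambda^2V$ has norm at most $K$. It remains to note that

$$|(2\theta^2-r^2)e+\theta h|^2\le(2\theta^2-r^2)^2+\theta^2(r^2-\theta^2)=r^4-3\theta^2(r^2-\theta^2)\le r^4.\qquad∎$$

*Proof of Theorem 5.1.* A first principal component geodesic can be written as $\gamma=\gamma_{e,v}$ with $|v|=d(p,\gamma)\le2r$. Write $\log_pX=\theta e+h$ with $h\perp e$, and put $\phi(t):=F(\gamma_{e,tv})$. Then $\phi'(1)=0$, and $\phi''=2|v|^2(1+O(r^2))$ on $[0,1]$. Consequently,

$$-\phi'(0)=2|v|^2(1+O(r^2)),\qquad \phi(0)-F_1=|v|^2(1+O(r^2)). \tag{5.1}$$

Compute $\phi'(0)$ from Lemma 5.1. Since $\mathrm Eh=0$, we may drop $-2\langle h,v\rangle$ and subtract $\frac23r^2R(h,e,e,v)$ under the expectation. Lemma 5.2 then gives

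$$|\phi'(0)|\le\big(\tfrac23Kr^2+O(r^3)\big)|v|\,\mathrm E|h|\le\big(\tfrac23Kr^2+O(r^3)\big)|v|\sqrt{\phi(0)}.$$

By (5.1), both $|v|^2$ and $\phi(0)-F_1$ are at most $(K^2r^4/9+O(r^5))\phi(0)$. In particular $\phi(0)=F_1(1+O(r^4))$. As $F_0\le\phi(0)$, both upper bounds follow.

For the lower bounds, take $X_\delta$ with $\omega=\frac12$ and $|R(\eta,e,e,\eta)|=K$. Here $\theta\in(0,r)$ is again the fixed parameter of Section 2.2. Let $J$ be the Jacobi field with $J(0)=\eta$ and $J'(0)=0$, and let $R_e:=R(\cdot,e)e$. In a parallel frame,

$$L(t)=I-\tfrac16t^2R_e+O(|t|^3),\qquad J(t)=\eta-\tfrac12t^2R_e\eta+O(|t|^3).$$

Put $B:=\mathrm E|HL(\Theta)\eta|^2=\frac14+O(\theta^2)$.

The normal Jacobi fields vanishing at $0$ are $tL(t)\xi$ with $\xi\perp e$. Odd powers of $\Theta$ cancel, so $\mathrm E[\Theta HL(\Theta)^\top L(\Theta)\eta]=O(\theta^4)$. Also $\mathrm E|\Theta L(\Theta)\xi|^2\ge\theta^2|\xi|^2/4$. Lemma 2.1 therefore gives $\lim\delta^{-2}F_0=B+O(\theta^6)$.

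On the other hand,

$$|\mathrm E\langle HL(\Theta)\eta,J(\Theta)\rangle|=\tfrac16K\theta^2+O(\theta^3),\qquad \mathrm E|J(\Theta)|^2=1+O(\theta^2).$$

Minimizing over the multiples of $J$ yields $\lim\delta^{-2}F_1\le B-K^2\theta^4/36+O(\theta^5)$. Hence $\lim g(X_\delta)\ge K^2\theta^4/9-O(\theta^5)$, and we let $\theta\uparrow r$.

Finally, by (5.1), $d(p,\gamma)^2(1+O(r^2))\ge F_0-F_1\ge g(X)F_1$. The same examples thus give the second lower bound. ∎

## 6. Application to planar shape spaces

### 6.1. Triangular shapes

Kendall's space of planar triangular shapes is a two-sphere of radius $\frac12$ [8]. After rescaling, Theorem 4.1 shows that for shapes within distance $r\le\pi/8$ of their intrinsic mean the largest gain is exactly

$$\left(\frac{4r-\sin4r}{4r+\sin4r}\right)^2.$$

For $r=0.1$ this is about $0.018\%$, whatever the number and arrangement of the shapes. By Theorem 4.2 the largest gain is about $44\%$ at $r=\pi/6$, and tends to $100\%$ as $r\uparrow\pi/4$.

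### 6.2. The isosceles family of Huckemann and Ziezold

Consider the family in [6, Section 6.4], rescaled to the unit sphere. As its height tends to zero it agrees, up to second-order terms, with $X_\delta$ for $\theta=\pi/4$ and $\omega=\frac13$. By (4.1) its gain tends to

$$\frac{(\pi-2)^2}{2(\pi^2+4)}\approx4.70\%.$$

The largest gain at the limiting radius $\pi/4$ is $(\pi-2)^2/(\pi+2)^2\approx4.93\%$. The original example is therefore close to extremal, and it becomes asymptotically extremal when the apex is given weight $\pi/(\pi+4)$.

The percentages in [6, Table 2] measure a different quantity. Their baseline is Euclidean PCA at an extrinsic mean, so they also reflect the choice of that mean and the linearization.

### 6.3. More landmarks

The shape space of $N\ge3$ planar landmarks is $\mathbb{CP}^{N-2}$ with $K=4$ [8]. Its geodesics are isometrically embedded circles, each of which meets $U$ in at most one arc. For small $r$ the restriction to $U$ therefore changes neither $F_0$ nor $F_1$. Theorem 5.1 gives, with all geodesics admitted,

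$$\Gamma_{\mathbb{CP}^{N-2}}(r)=\tfrac{16}{9}r^4+O(r^5).$$

This agrees to leading order with the formula for triangles. For concentrated planar shapes, additional landmarks do not increase the leading term of what can be gained by omitting the mean.
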